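\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\bfR}{{\mathbf R}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{The Cost of a Round in Interactive Computation with Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The polar coding scheme of Gulcu and Barg attains the Ma--Ishwar rates for interactive function computation by performing one lossy compression in each round. We ask what these rounds cost at blocklength $N$. For independent sources, a fixed number of rounds, and zero-error variable-length codes, we show that every point of minimum sum-rate can be approached with redundancy $\frac d2\log N+O(1)$, where $d$ is the rank of a single-letter covariance matrix. The coefficient is optimal at every extreme such point at which no rate can be moved to an earlier round. In particular, it is optimal among all codes if the minimum is attained at a single point. For the AND of two independent bits, with the terminal whose bit is at least as likely to be zero speaking first, we find the optimal $t$-round protocol and show that the redundancy is $(\frac{t-2}{2}+o(1))\log N$.
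\end{abstract}
\maketitle

\section{Introduction}
Terminals that observe memoryless sources can often compute a function of their data at a lower total rate if they take several turns. The achievable rates were characterized by Ma and Ishwar \cite{MI11} for two terminals and by Ma, Ishwar, and Gupta \cite{MIG12} for collocated networks. Gulcu and Barg \cite{GB} attained these rates with polar codes. In every round of their scheme the speaker compresses its data, in general with loss, into a block of auxiliary random variables. Their example is the AND function, for which the rate keeps improving as rounds are added.

In this paper we ask what is paid for these rounds at a finite blocklength $N$. The quantity of interest is the redundancy, that is, the expected length of the conversation minus $N$ times the minimum sum-rate. For a single lossy description the typical redundancy is $\frac12\log N$. This is known in rate-distortion theory \cite{ZYW} and in exact channel simulation, where the bounds of \cite{HJMR,BG,LEG} were sharpened by Sriramu and Wagner \cite{SW}; see also \cite{FSW}. Simulating $t$ rounds one after another therefore costs $O(t\log N)$. It is not clear that these losses must accumulate. A code for computing a function need not simulate any prescribed channel, and a later message may make use of information that seemed wasted in an earlier one.

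We show that for independent sources the loss is governed by an integer. The rounds of a single-letter protocol have $t$ information densities, some linear combinations of which are determined by the completed transcript. Let $d$ be the dimension of the part that remains random. We prove that the redundancy $\frac d2\log N+O(1)$ is achievable. We also prove a matching lower bound, up to $o(\log N)$, at the extreme points of minimum sum-rate at which no terminal can move rate to an earlier round. Every problem has such a point. If the minimum is attained at a single point, the bound applies to all $t$-round codes. The precise statement is Theorem~\ref{main}.

To our knowledge, no earlier lower bound shows that the logarithmic losses add up in function computation. The converses of \cite{SW,FSW} concern one message and a given channel. The bounds of \cite{TVVW} concern the simulation of a given protocol at the scale $\sqrt N$, and compression theorems such as \cite{GYZ} lose at least a constant factor.

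The code, given in Sect.~\ref{sect:code}, uses ordinary rejection sampling. Its analysis builds on the observation of \cite{SW} that the loss is the cost of disclosing the information density. Most of the work is in the converse, Sect.~\ref{sect:converse}. We erase a few source symbols, with a small secret bias that depends on their values, and show that $d$ components of the bias can be estimated from the remaining symbols and the transcript. This would be impossible if the symbols were independent given the transcript. The experiment is repeated on all scales up to $\sqrt N$ erasures, and each scale accounts for a separate part of the redundancy. Deriving redundancy from estimation goes back to Rissanen \cite{Ris}, and removing correlations by revealing random symbols follows Montanari \cite{Mon}.

In Sect.~\ref{sect:and} we return to the AND function. Its infinite-round rate was found in \cite{MI13}, and convergence of order $1/t^2$ was established in \cite{BGPW}. We find the exact $t$-round rate and show that the optimal protocol is unique. When the terminal whose bit is at least as likely to be zero speaks first, every round beyond the second adds $(\frac12+o(1))\log N$ to the redundancy.

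\section{Problem statement}
\subsection{Networks and codes}
There are $m\ge2$ terminals with independent sources $X^1,\dots,X^m$. The vector $X=(X^1,\dots,X^m)$ has a product distribution $P$ with full support on a finite set $\cX$. Let $\bar X=(X_1,\dots,X_N)$ consist of independent copies of $X$. Terminal $j$ observes the $j$th component of each copy. The number of rounds $t\ge m$ is fixed, and the speaker in round $s$ is Terminal $((s-1)\bmod m)+1$.

We treat the two models of \cite{GB} together. In a collocated network, a sink hears all messages and computes $f(X_i)$ for all $i$. In a two-terminal network, Terminals A and B compute $f_A(X_i)$ and $f_B(X_i)$, respectively. Call a product set $S\subseteq\cX$ \emph{solved} if, in the first model, $f$ is constant on $S$. In the second model we require that on $S$ the function $f_A$ depend only on the symbol of A, and $f_B$ only on that of B. A product subset of a solved set is solved.

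Logarithms are natural, and lengths are measured in nats.

\begin{defn}
A code consists of common randomness $W$, independent of $\bar X$, and binary messages $M_1,\dots,M_t$. The message $M_s$ is a function of $W$, $M_{1:s-1}$, and the block of the speaker. Given $W$ and $M_{1:s-1}$, its possible values form a prefix-free set. The code has zero error if all outputs are almost surely correct. Let $\ell_s=(\log2)\,\E|M_s|$. The length of the code is $\sum_s\ell_s$, and its rate vector is $(\ell_1,\dots,\ell_t)/N$.
\end{defn}

Private randomness can be included in $W$. Let $L_t(N)$ be the least length of a zero-error code.

\subsection{Protocols}
As in \cite{MI13,BGPW}, we describe auxiliary random variables by the posterior distributions that they induce.

\begin{defn}
A protocol is the law of a martingale $(\pi_0,\dots,\pi_t)$ of product distributions on $\cX$ such that $\pi_0=P$, step $s$ changes only the factor of the speaker, and $\supp\pi_t$ is solved. Its rate vector has components $R_s=\E[H(\pi_{s-1})-H(\pi_s)]$.
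\end{defn}

We draw $X$ from $\pi_t$ given the whole path. If the martingale takes finitely many values, then $U^s=\pi_s$ are auxiliary random variables with the usual Markov properties, and $R_s=I(X;U^s|U^{1:s-1})$. For independent sources the coding theorems take the following form.

\begin{theorem}[\cite{MI11,MIG12}]
A rate vector is achievable with vanishing block error probability if and only if it dominates the rate vector of a finite-valued protocol.
\end{theorem}

Let $R^*$ be the minimum of $R_1+\dots+R_t$ over all protocols. The protocols that attain it are \emph{optimal}. Their rate vectors form a compact convex set $\cM$; see Lemma~\ref{compact}.

\subsection{The redundancy}
For a protocol put
\[
\imath_s(x)=\log\frac{\pi_s(x)}{P(x)},\qquad \imath=(\imath_1,\dots,\imath_t),\qquad
\Sigma=\E\operatorname{Cov}\big(\imath(X)\mid\pi_0,\dots,\pi_t\big).
\]
The \emph{rank} of the protocol is the rank of $\Sigma$. For $\bfR\in\cM$ let $d(\bfR)$ be the least rank of a protocol with rate vector $\bfR$, and let $d^*=\min_{\bfR\in\cM}d(\bfR)$.

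\begin{defn}
A point $\bfR\in\cM$ is early if no other point $\bfR'\in\cM$ gives each terminal the same total rate and satisfies $R'_1+\dots+R'_s\ge R_1+\dots+R_s$ for all $s$.
\end{defn}

\begin{theorem}\label{main}
Let the sources be independent and let $t\ge m$ be fixed.

{\rm(a)} For every $\bfR\in\cM$ there are zero-error codes whose rate vectors tend to $\bfR$ and whose length is at most
\[
NR^*+\frac{d(\bfR)}2\log N+O(1).
\]

{\rm(b)} Let $\bfR$ be an early extreme point of $\cM$. Zero-error codes whose rate vectors tend to $\bfR$ have length at least
\[
NR^*+\Big(\frac{d(\bfR)}2-o(1)\Big)\log N.
\]

{\rm(c)} If every point of $\cM$ is early, then
\[
L_t(N)=NR^*+\Big(\frac{d^*}2+o(1)\Big)\log N .
\]
\end{theorem}

An early extreme point always exists: take an extreme point that maximizes $\sum_s(R_1+\dots+R_s)$. The hypothesis of (c) holds if $\cM$ is a single point, and it holds for every function if $t=m$.

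Very small error probabilities, such as those of order $2^{-N^\beta}$ obtained in \cite{GB}, do not change the answer.

\begin{proposition}\label{errors}
The lower bounds in Theorem~\ref{main} also hold for codes with block error probability at most $N^{-2m-1}$.
\end{proposition}
We prove this in Appendix~\ref{app:errors}.

\section{Preliminaries on protocols}
Let $\Omega$ be the set of paths $(\pi_0,\dots,\pi_t)$ that meet all requirements of a protocol except the martingale property. It is compact, because product subsets of solved sets are solved. Laws on $\Omega$ are given the weak topology.

The variables $\imath_s(X)$ are bounded above, and under every protocol
\begin{equation}\label{tail}
\Pr\{\imath_s(X)<-B\}\le e^{-B}.
\end{equation}
Let $\imath^B_s=\max(\imath_s,-B)$. For any law $\mu$ on $\Omega$ define $\Sigma^B(\mu)$ in the same way as $\Sigma$, with $\imath^B$ in place of $\imath$. This is a continuous function of $\mu$. By \eqref{tail}, $\Sigma^B\to\Sigma$ as $B\to\infty$, uniformly over all protocols.

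\begin{lemma}\label{compact}
The protocols form a compact convex set on which the rate vector and $\Sigma$ are continuous. For every protocol there is a finite-valued one with the same rate vector and no larger rank.
\end{lemma}
\begin{proof}
The martingale property says that
\begin{equation}\label{mart}
\int g(\pi_0,\dots,\pi_s)\big(\pi_{s+1}(x)-\pi_s(x)\big)\,d\mu=0
\end{equation}
for all $s<t$, all $x$, and all continuous $g$. These conditions are closed and linear, which together with the remarks above gives the first claim.

A vector $c$ lies in $\ker\Sigma$ exactly when $\langle c,\imath(\cdot)\rangle$ is almost surely constant on $\supp\pi_t$. Let $\Omega'$ be the set of paths on which this holds for all $c\in\ker\Sigma$. It has probability one. By Carath\'eodory's theorem, the law of $\pi_1$ can be replaced by a finitely supported law that preserves the means of $\pi_1$ and of $\E[H(\pi_s)|\pi_1]$, $s=1,\dots,t$. The atoms can be chosen among the values for which the continuation is a martingale concentrated on $\Omega'$. Repeat this for $\pi_2$ at each atom, and so on. The result has the same rates and is concentrated on $\Omega'$.
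\end{proof}

\section{Construction of the code}\label{sect:code}
In this section we prove Theorem~\ref{main}(a). Take a finite-valued protocol with rate vector $\bfR$ and rank $d=d(\bfR)$, and let $(\bar X,\bar U^{1:t})$ have the law of $N$ independent copies of $(X,U^{1:t})$. Given $\bar U^{1:s-1}$, the ratio
\[
r_s(\bar u)=\frac{\Pr\{\bar U^s=\bar u\mid\bar U^{1:s-1},\bar X\}}{\Pr\{\bar U^s=\bar u\mid\bar U^{1:s-1}\}}
\]
is known to the speaker. Let $\beta>1$ be an upper bound on all these ratios.

For each round and each possible history $\bar U^{1:s-1}$, the common randomness contains a separate infinite list of independent pairs $(\tilde U_k,V_k)$. Here $\tilde U_k$ has the law of $\bar U^s$ given that history, and $V_k$ is independent of it and uniform on $[0,\beta]$. The speaker finds the first index $K_s$ with $V_{K_s}<r_s(\tilde U_{K_s})$ and puts $\bar U^s=\tilde U_{K_s}$. It sends $\bar U^s$ with a Huffman code for its distribution given $W$ and $\bar U^{1:s-1}$. This produces exactly the required joint law, so the code has zero error. Moreover,
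\[
\ell_1+\dots+\ell_s=H(\bar U^{1:s}|W)+O(1).
\]

Put $J_s=\log r_s(\bar U^s)$ and $\Lambda_s=\lceil J_s\rceil$. Since $\bar U^{1:s}$ is a function of $\bar X$ and $W$,
\begin{align}
H(\bar U^{1:s}|W)&=I(\bar X;\bar U^{1:s},W)\nonumber\\
&\le I(\bar X;\bar U^{1:s})+H(\Lambda_{1:s}|\bar U^{1:s})
+I(\bar X;W,K_{1:s}|\bar U^{1:s},\Lambda_{1:s}).\label{three}
\end{align}
The first term equals $N(R_1+\dots+R_s)$, and it is also a lower bound on the left-hand side.

We claim that the third term is at most $2s$. Given $\bar X$ and $\bar U^{1:s}$, the lists are independent, and the unused ones retain their original law. In a used list the index is geometric with mean $\beta$, the pairs before it are conditioned on rejection, and the accepted value of $V$ is uniform on $[0,e^{J}]$. Compare this with the law in which the index and the accepted block are as before, all other pairs are unconditioned, and the accepted value of $V$ is uniform on $[0,e^{\Lambda}]$. The second law depends only on $\bar U^{1:s}$ and $\Lambda_{1:s}$. The divergence from it is
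\[
(\beta-1)\log\frac{\beta}{\beta-1}+\Lambda-J\le2
\]
for each used list, which proves the claim.

The second term in \eqref{three} is $O(\log N)$ for every $s$, so the rate vectors tend to $\bfR$. For $s=t$ we can say more. The vector $J=(J_1,\dots,J_t)$ is a sum of $N$ independent copies of the vector of increments $\imath_s(X)-\imath_{s-1}(X)$. Hence $J-\E[J|\bar U^{1:t}]$ has second moment $O(N)$ and lies in a fixed subspace of dimension $d$. Choose $d$ coordinates that determine a point of this subspace. Each of the corresponding integers $\Lambda_s$ has conditional entropy at most $\frac12\log N+O(1)$. Together with $\bar U^{1:t}$ they determine the others to within $O(1)$. Thus $H(\Lambda_{1:t}|\bar U^{1:t})\le\frac d2\log N+O(1)$, as required.

\section{The analysis of an arbitrary code}\label{sect:converse}
In this section we prove the lower bounds in Theorem~\ref{main}. It suffices to consider zero-error codes of length at most $NR^*+t\log N$, along a subsequence of blocklengths on which the rate vectors tend to some $\bfR$. Put
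\[
\Delta=H(M_{1:t}|W)-NR^*\le t\log N .
\]
The length of the code is at least $NR^*+\Delta$.

We first show that the source symbols are only weakly correlated after every round. We then introduce the biased erasures and show that the information they carry about the bias is at most $\Delta+O(1)$. Finally we estimate the bias.

\subsection{Correlations between positions}
We may assume that the positions are permuted uniformly at random before the code is applied, the permutation being part of $W$. The conditional entropies below then depend only on the numbers of positions involved.

For $0\le k<N$, the distributions of $X_{k+1}$ given $(X_{1:k},W,M_{1:s})$, $s=0,\dots,t$, form a protocol. Indeed, the blocks of the terminals remain independent under this conditioning. Let $\bfR^{(k)}$ be the rate vector of this protocol. Its partial sums are
\[
c_s(k)=H(P)-H(X_{k+1}|X_{1:k},W,M_{1:s}).
\]
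They are nondecreasing in $k$, and so is the total rate of each terminal. The chain rule gives
\begin{equation}\label{chain}
\sum_{k=0}^{N-1}c_s(k)=H(M_{1:s}|W),\qquad\text{while}\quad c_t(k)\ge R^* .
\end{equation}
In particular $\Delta\ge0$. The average of the vectors $\bfR^{(k)}$ is dominated by the rate vector of the code, and its components sum to at least $R^*$. It therefore tends to $\bfR$, and $\bfR\in\cM$.

From now on assume that $\bfR$ is early. Let
\[
n=\lceil N/2\rceil,\qquad T_s=(W,X_{n+1:N},M_{1:s}),\qquad T=T_t .
\]
For $i\in[n]$ let $\pi_{s,i}$ be the distribution of $X_i$ given $T_s$, and let $\imath_i$ be the vector $\imath$ of the path $(\pi_{0,i},\dots,\pi_{t,i})$. For $G\subseteq[n]$ put
\[
D_s(G)=\E\, D\Big(P_{X_G|X_{[n]\setminus G},T_s}\,\Big\|\,\prod_{i\in G}\pi_{s,i}\Big).
\]

\begin{lemma}\label{weak}
We have $D_t([n])\le\Delta$. There is a sequence $\epsilon_N\to0$ such that for all $s$, $G$, and $i\ne i'$,
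\[
D_s(G)\le\epsilon_N|G|+O(\log^2N),\qquad I(X_i;X_{i'}|T_s)\le\epsilon_N .
\]
The rate vector of the protocol $(\pi_{0,i},\dots,\pi_{t,i})$ tends to $\bfR$.
\end{lemma}
\begin{proof}
Put $k_0=N-n$ and $k_1=N-\lceil\log^2N\rceil$. The protocol in the statement has rate vector $\bfR^{(k_0)}$. Also $I(X_i;X_{i'}|T_s)=c_s(k_0+1)-c_s(k_0)$, and
\[
D_s(G)=\sum_{k=N-|G|}^{N-1}\big(c_s(k)-c_s(k_0)\big).
\]
With \eqref{chain} this gives the first claim. The others follow once we show that $\bfR^{(k_0)}$ and $\bfR^{(k_1)}$ both tend to $\bfR$.

By \eqref{chain} and monotonicity, $c_t(k_1)\le R^*+\Delta/\log^2N=R^*+o(1)$. So the total rate of each terminal varies by $o(1)$ over $0\le k\le k_1$, and tends to its value at $\bfR$. Moreover $c_s(k_1)$ is at least the average of the $c_s(k)$ minus $o(1)$. Thus any limit point of $\bfR^{(k_1)}$ lies in $\cM$, has the same totals as $\bfR$, and has partial sums at least as large. It equals $\bfR$ because $\bfR$ is early.

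It follows that $c_s(k_1)$ differs from the average of the $c_s(k)$ by $o(1)$. About half of these numbers are at most $c_s(k_0)$, and all but $o(N)$ are at most $c_s(k_1)$. Hence $c_s(k_0)=c_s(k_1)-o(1)$.
\end{proof}

We record a law of large numbers. If the functions $g_i$ on $\cX$ are determined by $T_s$ and $\E g_i(X_i)^2=O(1)$, then
\begin{equation}\label{lln}
\E\Big|\frac1n\sum_{i=1}^n\big(g_i(X_i)-\E[g_i(X_i)|T_s]\big)\Big|\to0 .
\end{equation}
For bounded $g_i$, Lemma~\ref{weak} and Pinsker's inequality show that the covariances of distinct terms tend to zero. The general case follows by truncation.

In case (b) of the theorem, let $\cO$ be the set of protocols with rate vector $\bfR$. In case (c), let it be the set of all optimal protocols. Let $d$ be the least rank in $\cO$. We may assume that $d\ge1$.

\begin{lemma}\label{test}
For every $\epsilon\in(0,\frac12)$ there is $c>0$ with the following property for all large $N$. There are functions $\psi_i:\cX\to{\mathbb R}^d$, determined by $T$, such that $|\psi_i|\le1$, $\E[\psi_i(X_i)|T]=0$, and the $t\times d$ matrix
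\[
A=\frac1n\sum_{i=1}^n\E\big[\imath_i(X_i)\psi_i(X_i)^{\top}\mid T\big]
\]
has least singular value at least $c$ with probability at least $1-\epsilon$.
\end{lemma}
The proof is deferred to Appendix~\ref{app:test}.

\subsection{A cascade of biased erasures}
Fix $\epsilon$, the functions $\psi_i$, and $\theta\in(0,\frac14)$. Below, $C$ denotes constants that may depend on $\epsilon$ but not on $\theta$, $N$, or the stage $k$. Put $u_0=0$ and
\[
u_k=\theta^{1-k}\,\frac{\log^3N}{n},\qquad k=1,\dots,K,
\]
where $K$ is the largest index with $u_K\le n^{-1/2}$. Thus
\begin{equation}\label{stages}
K=\Big(\frac12+o(1)\Big)\frac{\log N}{\log(1/\theta)} .
\end{equation}

Let $\Theta_1,\dots,\Theta_K$ be uniform on the ball of radius $\theta$ in ${\mathbb R}^d$, and let $\xi_1,\dots,\xi_n$ be standard exponential. These variables are independent of each other and of $(\bar X,W)$. Define
\[
S_k=\sum_{j\le k}u_j\Theta_j,\qquad
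G_k=\{i:\xi_i\le u_k+\langle S_k,\psi_i(X_i)\rangle\},\qquad
Z_k=(G_k,X_{[n]\setminus G_k}).
\]
Note that
\begin{equation}\label{S}
|S_k|\le2\theta u_k,\qquad |S_k/u_k-\Theta_k|\le2\theta^2 .
\end{equation}
Given $T$ and $\Theta_k$, the word $Z_k$ is obtained from $Z_{k-1}$ by a channel in which a visible symbol $x$ in position $i$ survives with probability
\begin{equation}\label{channel}
\exp\big(-(u_k-u_{k-1})-u_k\langle\Theta_k,\psi_i(x)\rangle\big)\le1 .
\end{equation}

\begin{lemma}\label{upper}
$\sum_{k=1}^KI(\Theta_k;Z_k|T)\le\Delta+O(1)$.
\end{lemma}
\begin{proof}
Given $T$, draw a word from $\prod_i\pi_{t,i}$ and erase each symbol independently with probability $1-e^{-u_k}$. Let $Q_k$ be the law of the result, and let $\Gamma_k=\E\,D(P_{Z_k|T}\|Q_k)$. Then $\Gamma_0=D_t([n])\le\Delta$. Let $Q_k'$ be the image of $Q_{k-1}$ under the channel \eqref{channel}. Since $\Theta_k$ is independent of $(T,Z_{k-1})$, data processing gives
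\begin{equation}\label{step}
I(\Theta_k;Z_k|T)+\Gamma_k=\E\,D(P_{Z_k|T,\Theta_k}\|Q_k)\le\Gamma_{k-1}+\E\log\frac{Q_k'(Z_k)}{Q_k(Z_k)} .
\end{equation}
Both $Q_k$ and $Q'_k$ are product measures. A visible position contributes $-u_k\langle\Theta_k,\psi_i(X_i)\rangle$ to the logarithm. Since $\psi_i$ has mean zero under $\pi_{t,i}$, an erased position contributes
\[
\log\frac{1-e^{-u_k}\sum_x\pi_{t,i}(x)e^{-u_k\langle\Theta_k,\psi_i(x)\rangle}}{1-e^{-u_k}}=O(u_k).
\]
The logarithm in \eqref{step} is therefore
\[
-u_k\sum_{i=1}^n\langle\Theta_k,\psi_i(X_i)\rangle+O(u_k|G_k|),
\]
and its mean is $O(nu_k^2)$. Summing \eqref{step} over $k$ completes the proof, because $\sum_knu_k^2=O(1)$.
\end{proof}

\subsection{Estimating the bias}
The next lemma rests on the fact that the messages are functions of the sources and the common randomness.

\begin{lemma}\label{lower}
For all large $N$ and all $1\le k\le K$,
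\[
I(\Theta_k;Z_k|T)\ge(1-\epsilon)\,d\log(1/\theta)-C .
\]
\end{lemma}
\begin{proof}
Write $u,G,Z$ for $u_k,G_k,Z_k$, and put $l=nu\ge\log^3N$. All $o(\cdot)$ terms below are uniform in $k$. Consider the vector $h=(h_1,\dots,h_t)$ with components
\[
h_s=-\log P(M_{1:s}|Z,T_0).
\]
It is a function of $Z$ and $T$. Since the messages are determined by $(X_G,Z,T_0)$, Bayes' rule gives
\begin{equation}\label{bayes}
h_s=\log P(X_G|Z,T_s)-\log P(X_G|Z,T_0).
\end{equation}

We first show that for $s=0,\dots,t$,
\begin{equation}\label{fiber}
\E\,D\Big(P_{X_G|Z,T_s}\,\Big\|\,\prod_{i\in G}\pi_{s,i}\Big)\le C\theta^2l+o(l).
\end{equation}
Let $G^+=\{i:\xi_i\le2u\}$. This set contains $G$, is independent of $(\bar X,W)$, and has mean size at most $2l$. Condition on $(G^+,X_{[n]\setminus G^+},T_s)$. Compare the law of $(X_{G^+},G)$ with the law under which $X_{G^+}$ is drawn from $\prod_{i\in G^+}\pi_{s,i}$ and $G$ is an independent uniformly random subset of $G^+$.

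By Lemma~\ref{weak}, the component $X_{G^+}$ contributes $o(l)$ to the expected divergence. Given also $\bar X$ and all the $\Theta_j$, the elements of $G^+$ enter $G$ independently, with probabilities $\frac12+O(\theta+u)$ by \eqref{S}. By convexity, the component $G$ contributes $O((\theta+u)^2l)$. Now expand the same divergence in the order $G$, $X_{G^+\setminus G}$, $X_G$. The three terms are nonnegative, and the last is the left-hand side of \eqref{fiber} with additional conditioning on $G^+$. Removing this conditioning can only decrease it, and \eqref{fiber} follows.

A log-likelihood ratio with mean $D$ has mean absolute value at most $D+2$. Hence \eqref{bayes} and \eqref{fiber} give
\begin{equation}\label{hsum}
\E\Big|h-\sum_{i\in G}\imath_i(X_i)\Big|\le C\theta^2l+o(l).
\end{equation}
Given $\bar X$, $W$, and all the $\Theta_j$, the events $\{i\in G\}$ are independent and have probabilities $u+\langle S_k,\psi_i(X_i)\rangle+O(u^2)$. The second moments of $\imath_i(X_i)$ are bounded by \eqref{tail}, and $nu^2\le1$. So, up to an error of mean absolute value $O(\sqrt l)$, the sum in \eqref{hsum} equals
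\[
u\sum_{i=1}^n\imath_i(X_i)+\sum_{i=1}^n\imath_i(X_i)\psi_i(X_i)^{\top}S_k .
\]
Apply \eqref{lln} with $s=t$ to both sums, and use \eqref{S} and $\E\|A\|\le C$. With $b=\frac1n\sum_i\E[\imath_i(X_i)|T]$ we obtain
\begin{equation}\label{estimate}
\E\,|h/l-b-A\Theta_k|\le C\theta^2+o(1).
\end{equation}

Let $\mathcal G$ be the event in Lemma~\ref{test}. It is determined by $T$. On this event put $\hat\Theta=(A^\top A)^{-1}A^\top(h/l-b)$, which is a function of $Z$ and $T$. For large $N$, \eqref{estimate} gives $\E[\,|\Theta_k-\hat\Theta|\mid\mathcal G\,]\le C\theta^2$. A random vector $V$ in ${\mathbb R}^d$ has differential entropy at most $d\log\E|V|+C$. So the differential entropy of $\Theta_k$ given $Z$, $T$, and $\mathcal G$ is at most $2d\log\theta+C$. Given only $T$ and $\mathcal G$, it is $d\log\theta$ plus a constant. The lemma follows because $\Pr(\mathcal G)\ge1-\epsilon$.
\end{proof}

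\subsection{Completing the proof}
Lemmas~\ref{upper} and \ref{lower} and \eqref{stages} show that
\[
\liminf_{N\to\infty}\frac{\Delta}{\log N}\ge\frac{(1-\epsilon)d}{2}-\frac{C}{\log(1/\theta)} .
\]
Letting $\theta\to0$ and then $\epsilon\to0$ proves (b) and the lower bound in (c). The upper bound in (c) follows from (a).

\section{An example: the AND function}\label{sect:and}
Let Terminals A and B observe independent Bernoulli sources with parameters $0<p\le q<1$. Both must compute the AND of their symbols, and A speaks first. The scheme of \cite{GB} uses the auxiliary variables of \cite{MI11}, which depend on a curve and a partition that are left free. We determine the best choice and show that no other protocol does as well.

Let $h$ now denote the binary entropy function. Put $\kappa(y)=1/(y(1+y))$ and
\[
\sigma(c,b)=\int_c^b(b-y)(y-c)\kappa(y)\,dy,\qquad
E_k(b)=\min\sum_{s=1}^{k-1}\sigma(y_s,y_{s-1}),
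\]
where the minimum is over $b=y_0\ge y_1\ge\dots\ge y_{k-1}=0$. We set $E_1(0)=0$ and $E_1(b)=\infty$ for $b>0$.

\begin{theorem}\label{and}
In this setting, for every fixed $t\ge2$ the optimal protocol is unique and has rank $t-2$. Its sum-rate is
\[
R^*=h(p)+ph(q)+p\log q+p(1-q)+pq\,E_t\Big(\frac{1-q}{q}\Big).
\]
Consequently $L_t(N)=NR^*+\big(\frac{t-2}2+o(1)\big)\log N$.
\end{theorem}

\begin{lemma}\label{convex}
The functions $\sigma$ and $E_k$ are convex. For $b>0$ and $k\ge2$ the minimizing sequence is unique and strictly decreasing, and $E_{k+1}(b)<E_k(b)$.
\end{lemma}
\begin{proof}
Let $0<c<b$ and $r=b(1+c)/(c(1+b))>1$. The Hessian of $\sigma$ has diagonal entries $(b-c)\kappa(c)$ and $(b-c)\kappa(b)$, and off-diagonal entry $-\log r$. The geometric mean of the diagonal entries is $\sqrt r-1/\sqrt r>\log r$. So $\sigma$ is strictly convex for $0<c<b$, and convex on the closure of this region. The convexity of $E_k$ follows by partial minimization.

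Comparing integrands gives
\begin{equation}\label{super}
\sigma(e,c)>\sigma(e,b)+\sigma(b,c)\qquad(0\le e<b<c).
\end{equation}
Thus inserting a new point decreases the sum, and a minimizing sequence has no repetitions. Uniqueness now follows from strict convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{and}]
Suppose that $k$ rounds remain, and that the posterior probabilities of a one are $u$ for the speaker and $w$ for the listener. Let $\rho_k(u,w)$ be the largest possible expected final entropy. The final state must have one of the two probabilities equal to $0$, or both equal to $1$.

For $u,w>0$ put $a=(1-u)/u$ and $b=(1-w)/w$. Let
\[
g(b)=(1+b)\log(1+b)-b\log b,\qquad F(b)=\sigma(0,b)=(1+b)\log(1+b)-b .
\]
Then $h(w)=wg(b)$ and $g''=-\kappa$. Integration by parts gives
\begin{equation}\label{area}
\sigma(c,b)=F(b)-F(c)-bg(c)+cg(b).
\end{equation}
For $k\ge2$ define
\[
V_k(a,b)=ag(b)+F(b)-\min_{0\le c\le\min(a,b)}\big[\sigma(c,b)+E_{k-1}(c)\big].
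\]
By Lemma~\ref{convex} this is concave in $a$. Hence $uwV_k(a,b)$ is concave in $u$, and it tends to $h(w)$ as $u\to0$.

We claim that $\rho_k(u,w)\le uwV_k(a,b)$. For $k=2$ the speaker has no further turn and must disclose its bit, so $\rho_2=(1-u)h(w)=uwV_2(a,b)$. Let $k\ge3$, and suppose that the speaker moves to a random posterior $u'$ with mean $u$. If $u'=0$, the expected final entropy is at most $h(w)$, with equality only if nothing more is disclosed. Otherwise put $c=(1-u')/u'$. By induction, the expected final entropy is at most $u'wV_{k-1}(b,c)$. For $c\le b$, \eqref{area} gives
\begin{equation}\label{small}
V_{k-1}(b,c)=cg(b)+F(b)-\sigma(c,b)-E_{k-1}(c).
\end{equation}
For $c>b$, \eqref{area} and \eqref{super} give
\begin{align}
V_{k-1}(b,c)&=cg(b)+F(b)+\sigma(b,c)-\min_{e\le b}\big[\sigma(e,c)+E_{k-2}(e)\big]\nonumber\\
&\le cg(b)+F(b)-E_{k-1}(b).\label{large}
\end{align}
In both cases $V_{k-1}(b,c)\le V_k(c,b)$. Jensen's inequality proves the claim.

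Now let $a\ge b>0$ and $k\ge3$. By \eqref{small}, \eqref{large}, and Lemma~\ref{convex},
\[
V_{k-1}(b,c)\le cg(b)+F(b)-E_k(b),
\]
with equality only when $c$ is the term $y_1$ of the minimizing sequence for $E_k(b)$. After multiplication by $u'w$, the right-hand side is affine in $u'$. It equals $h(w)$ at $u'=0$ and $uwV_k(a,b)$ at $u'=u$. So the bound can be attained only by moving to $u'\in\{0,1/(1+y_1)\}$. This move is possible because $y_1<b\le a$. Its nonzero outcome leads to the state $(b,y_1)$, where again $b\ge y_1>0$. By induction the bound is attained, and by exactly one protocol. Since $R^*=h(p)+h(q)-\rho_t(p,q)$, this gives the stated sum-rate.

To describe the optimal protocol, put $y_{-1}=(1-p)/p$ and $y_t=0$, and let $y_0>\dots>y_{t-1}=0$ be the minimizing sequence for $y_0=(1-q)/q$. In round $s$ the speaker either discloses a zero, which ends the exchange, or moves its posterior odds of a zero from $y_{s-2}$ to $y_s$. These are auxiliary variables of the type used in \cite{MI11,GB}.

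It remains to find the rank. We may replace $\imath_s$ by the increments $\imath_s-\imath_{s-1}$. A bit remains unknown at the end exactly when a zero is disclosed in a round $s+1$ with $0\le s\le t-2$, and each of these cases has positive probability. Take the difference between the vectors of increments for the two values of the unknown bit. Its $j$th entry is $\log(y_j/y_{j-2})\ne0$ if $1\le j\le s$ and $j\equiv s\pmod2$, and it is zero otherwise. The vector for $s=0$ vanishes, and the other $t-2$ are linearly independent. So the rank is $t-2$, and Theorem~\ref{main}(c) gives the last assertion.
\end{proof}

For instance, if $p=q=\frac12$ and $t=3$, then $y_1=\frac13$, and the least expected number of bits is
\[
\Big(1+\frac14\log_23\Big)N+\Big(\frac12+o(1)\Big)\log_2N .
\]

\section{Conclusion}
For independent sources and a fixed number of rounds, we have bounded the redundancy of zero-error function computation by $\frac12\log N$ for each linearly independent information density that the transcript leaves undetermined. This bound is asymptotically exact at early extreme points of minimum sum-rate. It is exact for the sum-rate itself when all such minimum points are early, as is the case for the AND function.

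We have not proved the converse at points where rate can be moved to an earlier round at no cost. Our results also do not cover dependent sources or a number of rounds that grows with $N$. Unlike polar codes, the codes of Sect.~\ref{sect:code} have exponential complexity.

\appendix
\section{Proof of Lemma~\ref{test}}\label{app:test}
Let $\hat\mu$ be the empirical distribution of the $n$ paths $(\pi_{0,i},\dots,\pi_{t,i})$. It is a random law on $\Omega$, determined by $T$. We first show that it lies in any given neighborhood of $\cO$ with probability tending to one.

Let $\mu$ be the limit in distribution of $\hat\mu$ along a subsequence. With $g_i=g(\pi_{0,i},\dots,\pi_{s,i})$, the left-hand side of \eqref{mart} for $\hat\mu$ equals
\[
\E\Big[\frac1n\sum_{i=1}^ng_i\,\big({\mathbf 1}\{X_i=x\}-\pi_{s,i}(x)\big)\,\Big|\,T_{s+1}\Big].
\]
By \eqref{lln} this tends to zero in mean. Taking a countable dense family of functions $g$, we see that $\mu$ is almost surely a protocol. By Lemma~\ref{weak}, the expectation of its rate vector is $\bfR$. Every protocol has sum-rate at least $R^*$, so $\mu$ is almost surely optimal. If $\bfR$ is an extreme point of $\cM$, then the rate vector of $\mu$ is almost surely $\bfR$. In both cases $\mu\in\cO$ almost surely, which proves the assertion.

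By Lemma~\ref{compact}, the $d$th largest eigenvalue of $\Sigma$ is at least some $c_0>0$ throughout $\cO$. For large $B$, that of $\Sigma^B$ therefore exceeds $3c_0/4$ on a neighborhood of $\cO$. Put
\[
\phi_i(x)=\imath_i^B(x)-\E[\imath_i^B(X_i)|T],\qquad
\hat\Sigma=\frac1n\sum_{i=1}^n\E\big[\imath_i(X_i)\phi_i(X_i)^\top\mid T\big].
\]
By \eqref{tail} and the Cauchy--Schwarz inequality, $\E\|\hat\Sigma-\Sigma^B(\hat\mu)\|\to0$ as $B\to\infty$, uniformly in $N$. We can thus fix $B$ so that, for large $N$, the $d$th singular value of $\hat\Sigma$ is at least $c_0/2$ with probability at least $1-\epsilon$.

Let $O$ be the $t\times d$ matrix formed by the $d$ leading right singular vectors of $\hat\Sigma$, and let $C_B$ be a constant upper bound on $|\phi_i|$. Put $\psi_i=O^\top\phi_i/C_B$. Then $A=\hat\Sigma O/C_B$, and the lemma holds with $c=c_0/(2C_B)$.

\section{Proof of Proposition~\ref{errors}}\label{app:errors}
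We turn the given code into a zero-error code while increasing each $\ell_s$ by at most $O(1)$. This suffices. Indeed, a zero-error code has length at least $NR^*$ by \eqref{chain}, so a limiting rate vector in $\cM$ is preserved.

Let $\tau=N^{-2}$, with $N$ large enough that all source symbols have probability at least $\tau$. All posteriors below refer to the given code. Say that an alarm occurs at time $s\ge0$ if, given $(W,M_{1:s})$, either the error probability is at least $\tau^m$, or some symbol held by the speaker has posterior probability less than $\tau$. The probability of any alarm is at most
\[
(t+1)N^{-2m-1}\tau^{-m}+tN|\cX|\tau=O(1/N).
\]
In the new code every message begins with a flag bit. A speaker whose message would cause an alarm sends its whole block instead, and so do all later speakers. This adds $O(1)$ to each $\ell_s$. After an alarm at time $0$ all blocks are sent, because $t\ge m$.

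Otherwise let $s$ be the last time before the first alarm, with $s=t$ if there is none. For each position $i$ form a product set as follows. A terminal that speaks after round $s$ contributes its actual symbol. Every other terminal contributes all its symbols of posterior probability at least $\tau$ given $(W,M_{1:s})$. This set is known to all parties and contains $X_i$. Every symbol in each of its factors has posterior probability at least $\tau$.

Suppose that the set is not solved. Then two of its points differ only at one terminal $j$, which does not speak after round $s$, and require different outputs from some party other than $j$. In the given code, the output of that party is determined by $W$, $M_{1:s}$, and the blocks of the terminals other than $j$. These blocks are conditionally independent of the block of $j$. So the conditional error probability is at least $\tau^m$, which contradicts the choice of $s$. The set is therefore solved, and the new code has zero error.

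\begin{thebibliography}{99}
\bibitem{BG} M. Braverman and A. Garg, \emph{Public vs private coin in bounded-round information}, Proc. ICALP, 2014.
\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, \emph{From information to exact communication}, Proc. STOC, 2013.
\bibitem{FSW} G. Flamich, S. M. Sriramu, and A. B. Wagner, \emph{The redundancy of non-singular channel simulation}, Proc. ISIT, 2025.
\bibitem{GYZ} M. Gao, P. Yao, and Y. Zhou, \emph{An almost tight compression for interactive communication}, arXiv:2612.20520.
\bibitem{GB} T. C. Gulcu and A. Barg, \emph{Interactive function computation via polar coding}, arXiv:1405.0894.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, \emph{The communication complexity of correlation}, IEEE Trans. Inform. Theory \textbf{56} (2010).
\bibitem{LEG} C. T. Li and A. El Gamal, \emph{Strong functional representation lemma and applications to coding theorems}, IEEE Trans. Inform. Theory \textbf{64} (2018).
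\bibitem{MI11} N. Ma and P. Ishwar, \emph{Some results on distributed source coding for interactive function computation}, IEEE Trans. Inform. Theory \textbf{57} (2011).
\bibitem{MI13} N. Ma and P. Ishwar, \emph{The infinite-message limit of two-terminal interactive source coding}, IEEE Trans. Inform. Theory \textbf{59} (2013).
\bibitem{MIG12} N. Ma, P. Ishwar, and P. Gupta, \emph{Interactive source coding for function computation in collocated networks}, IEEE Trans. Inform. Theory \textbf{58} (2012).
\bibitem{Mon} A. Montanari, \emph{Estimating random variables from random sparse observations}, European Trans. Telecommun. \textbf{19} (2008).
\bibitem{Ris} J. Rissanen, \emph{Universal coding, information, prediction, and estimation}, IEEE Trans. Inform. Theory \textbf{30} (1984).
\bibitem{SW} S. M. Sriramu and A. B. Wagner, \emph{Optimal redundancy in exact channel synthesis}, arXiv:2401.16707.
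\bibitem{TVVW} H. Tyagi, S. B. Venkatakrishnan, P. Viswanath, and S. Watanabe, \emph{Information complexity density and simulation of protocols}, IEEE Trans. Inform. Theory \textbf{63} (2017).
\bibitem{ZYW} Z. Zhang, E.-H. Yang, and V. K. Wei, \emph{The redundancy of source coding with a fidelity criterion, I: Known statistics}, IEEE Trans. Inform. Theory \textbf{43} (1997).
\end{thebibliography}
\end{document}
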